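# Limits of Joint Exponential Mechanisms for Differentially Private Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** One call to the exponential mechanism can estimate $m$ quantiles with a utility function whose sensitivity does not grow with $m$. We determine how accurate this approach can be, over all utility functions that depend only on the relative order of the data and the estimates. In the worst case, none of them improves on splitting the privacy budget $m$ ways. Even on i.i.d. uniform data, all of them have rank error $\Omega((m/\varepsilon^2)^{1/3})$ for well-separated quantiles, although polylogarithmic error is achievable by other means. A new tree-structured utility function shows that the exponent is exact. More generally, for every fixed $k$ and $\varepsilon\le1$, the best error that $k$ adaptive calls can guarantee on uniform data with probability $1-1/m$ is $\Theta((m^{1/k}\log m)^{1/3})$.

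## 1 Introduction

Income tables, growth charts and test reports all publish many quantiles of one sensitive dataset. Under differential privacy [6], estimating $m$ quantiles separately divides the budget $\varepsilon$ into $m$ parts. Gillenwater, Joseph, and Kulesza [8] proposed to avoid this by drawing all estimates from a single exponential mechanism, *JointExp*. Its utility function counts the data points between consecutive estimates and has sensitivity 2 for every $m$. For $n$ equally spaced data points, they argued informally that it misclassifies $O(m\log(n)/\varepsilon)$ points in total. They also suggested exploring other low-sensitivity utility functions with chain or tree structure.

Low sensitivity has a cost. As a toy example, compare the correct output with the output in which every estimate is one rank too high. Moving one data point from the bottom of the dataset to the top makes the second output correct, so a utility function based on counts can separate the two only by a constant. However, the mechanism also weights outputs by volume. If each wrong interval between data points is twice as long as the correct one, volume favors the wrong output by a factor of $2^m$.

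In this work, we show that this effect limits every utility function based on counts, and that the irregularity of a uniform random sample is enough to trigger it. We call a mechanism *ordinal* if its utility depends only on the relative order of the data and the estimates. We assume nothing about the structure of the utility or the time needed to sample from it.

### 1.1 Contributions

All of the following bounds concern rank error for sufficiently separated quantiles.

1. On data whose interval lengths differ by a factor of at most $R$, every ordinal mechanism with $k$ adaptive rounds has worst-case error $\Omega(k((m+1)^{1/k}-1)\log(R)/\varepsilon)$ (Section 3.1). For $R\ge n$, basic composition is therefore optimal for one round. For evenly spaced quantiles, the recursive algorithm of [12] is optimal over any number of rounds.
2. On i.i.d. uniform data, guaranteeing the error with probability $1-\beta$ requires error $\Omega((m^{1/k}\log(1/\beta)/\varepsilon^2)^{1/3})$ (Section 3.2). For one round, a constant fraction of the quantiles suffer this error. No ordinal utility then misclassifies fewer than order $m^{4/3}$ points in expectation.
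3. For one round, polynomial lower bounds persist under approximate privacy (Section 3.3). The worst-case bound also holds for every base measure, including grids and priors (Section 3.4).
4. We construct an ordinal mechanism, *TreeExp*, that matches the second bound up to a constant factor for fixed $k$ and $\varepsilon$ and $\beta=1/m$ (Section 4). Thus $\Theta(\log m/\log\log m)$ rounds are necessary and sufficient for polylogarithmic error on uniform data.

### 1.2 Related Work

The closest work is by Lalanne et al. [15]. They relate JointExp to the inverse sensitivity mechanism [2], prove that it is consistent for continuous distributions, and show that vanishing volumes make it fail on distributions with atoms. Lalanne, Garivier, and Gribonval [14] lower bound the failure probability of the independent and recursive algorithms. These results concern specific utility functions. Ours cover all ordinal ones and need neither atoms nor peaks.

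Let $1/\psi$ be the shortest interval between data points in $[0,1]$. Smith's single-quantile mechanism [17] with basic composition has error $O(m\log(m\psi)/\varepsilon)$. Kaplan, Schnapp, and Stemmer [12] apply it recursively and obtain $O(\log^2(m)\log(m\psi)/\varepsilon)$, or $O(\log(m)\log(m\psi)/\varepsilon)$ for evenly spaced quantiles. Imola et al. [10] obtain $O((\log\psi+\log^2m)/\varepsilon)$ for well-separated quantiles. For the related problem of $m$ prefix sums, error $\Theta(\log^2 m)$ is now known to be optimal at constant $\varepsilon$ [3, 9]. Lower bounds that apply to all private algorithms therefore cannot detect the polynomial cost studied here.

Our random-data argument adapts an idea from disordered spin systems, due to Imry and Ma [11] and made rigorous by Aizenman and Wehr [1]: compare a random bulk gain with a bounded boundary cost. TreeExp uses binary tree noise [4, 7], which Imola et al. [10] applied to target ranks, and a high-arity recursion like that of Khodak et al. [13]. Lemma 6 is a case of the entropy inequality for monotone difference schemes [5], for which we give a direct proof.

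## 2 Preliminaries

A database $X$ is a multiset of $n$ points in $[0,1]$. Two databases are *neighbors* if one is obtained from the other by moving one point.

**Definition 1** ([6])**.** An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if $\mathbb P[\mathcal A(X)\in S]\le e^\varepsilon\,\mathbb P[\mathcal A(X')\in S]+\delta$ for all neighbors $X,X'$ and events $S$. It is *$\varepsilon$-DP* if $\delta=0$.

Under $\varepsilon$-DP, moving $T$ points changes any probability by a factor of at most $e^{\varepsilon T}$. This is *group privacy*. We use the exponential mechanism in the following form.

**Lemma 1** ([16])**.** If nonnegative weights satisfy $\omega(X,o)\le e^{\varepsilon/2}\omega(X',o)$ for all neighbors and all $o$, then sampling $o$ with density proportional to $\omega(X,o)$ is $\varepsilon$-DP.

Write the data as $x_1\le\dots\le x_n$, with $x_0=0$ and $x_{n+1}=1$. The *rank* of $y$ is $r_X(y)=|\{x\in X:x<y\}|$. *Gap* $i$ is the interval $(x_i,x_{i+1}]$, whose points have rank $i$. The *gap ratio* of $X$ is its longest gap length divided by its shortest.

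Quantiles $q_1<\dots<q_m$ define target ranks $t_j=\lfloor q_jn\rfloor$. We fix $t_0=0$ and $t_{m+1}=n$ and call $D=\min_{j\in[m+1]}(t_j-t_{j-1})$ the *spacing*. Evenly spaced quantiles have $D\approx n/(m+1)$. An estimate $o_j$ has *error* $e_j=r_X(o_j)-t_j$.

**Definition 2.** A *$k$-round ordinal mechanism* fixes a partition $J_1,\dots,J_k$ of $[m]$ and budgets with $\varepsilon_1+\dots+\varepsilon_k\le\varepsilon$. In round $s$, given the history $\mathcal H$ of earlier estimates, it draws the estimates $o=(o_j)_{j\in J_s}$ with Lebesgue density proportional to a weight $\omega_{\mathcal H}(X,o)\ge0$. For each fixed $\mathcal H$:

1. $\omega_{\mathcal H}(X,o)$ depends only on the relative order, ties included, of $0$, $1$, the data points, and the coordinates of $\mathcal H$ and $o$;
2. the draw is $\varepsilon_s$-DP.

Zero weights can enforce sorted outputs. JointExp, independent copies of Smith's mechanism, and the unsmoothed inverse sensitivity mechanism of [15] are one-round ordinal mechanisms. The algorithm of [12] is ordinal, with one round for each level of its recursion.

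## 3 Lower Bounds

In Section 3.1, we build two databases on which an ordinal mechanism cannot both succeed. In Section 3.2, we make both look like uniform samples. Sections 3.3 and 3.4 relax the definition.

Throughout, $\alpha\ge0$ is an integer and $T=2\alpha+1$. An estimate is *accurate* if $|e_j|\le\alpha$. For $k\ge2$, a mechanism *fails* if some estimate is inaccurate. For $k=1$ we prove more, and say that it fails only if more than $m/12$ estimates are inaccurate. We write $f(X)$ for the failure probability on $X$.

### 3.1 Initial Bound

Fix a round $s$, and let $j_-<j_+$ be consecutive elements of $\{0,m+1\}\cup J_1\cup\dots\cup J_{s-1}$. If $J=J_s\cap(j_-,j_+)$ is nonempty, we call it a *block* and write $b=|J|$. Let $b_s$ be the largest block size in round $s$. That round cuts each interval of indices into at most $1+b_s$ pieces, so
$$\prod_{s=1}^k(1+b_s)\ge m+1. \tag{1}$$

Assume $4T\le D$, and fix a block and a database $X$ with positive gaps. Remove the $\lfloor b/3\rfloor$ smallest and $\lfloor b/3\rfloor$ largest indices from $J$ to get $J'$, so that $|J'|\ge b/3$. We use three pieces of notation.

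- The *region* is $(x_{i_-},x_{i_+}]$, where $i_-=t_{j_-}+\alpha+1$ and $i_+=t_{j_+}-\alpha$.
- $W$ is the union of the gaps $i$ with $|i-t_j|\le\alpha$ for some $j\in J'$.
- The *left buffer* consists of the gaps of the region that precede all of $W$. The *right buffer* consists of those that follow all of $W$.

If a buffer has $a$ gaps, then $a+T\ge(\lfloor b/3\rfloor+1)D$. Hence
$$a\ge3T\qquad\text{and}\qquad a-T\ge bD/6. \tag{2}$$

Given $h>0$, we construct a database $Y$ in two steps.

1. **Stretch.** Let $g$ be the increasing piecewise linear bijection of $[0,1]$ that is the identity outside the region, has slope $c(1+h)$ on $W$, and has slope $c$ on the rest of the region. This determines $c$, and $c\le1\le c(1+h)$. Apply $g$ to $X$.
2. **Shift.** In $g(X)$, move $T$ data points from the interior of the left buffer to new positions in the interior of the right buffer.

The stretch makes $W$ more attractive to the mechanism. The shift makes $W$ wrong while moving few points.

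**Lemma 2.** If $b\ln(1+h)\ge12\varepsilon_sT$, then $f(X)+f(Y)\ge1$.

*Proof.* First fix a history $\mathcal H$ for round $s$ that is accurate for $X$. Its coordinates lie outside the region, so $g$ fixes them. Let $\nu_Z$ be the law of round $s$ on database $Z$, given $\mathcal H$. Since $g$ preserves order, $\omega_{\mathcal H}(g(X),g(o))=\omega_{\mathcal H}(X,o)$. A change of variables gives a constant $\kappa>0$ such that, for every event $S$,
$$\nu_{g(X)}(g(S))=\kappa\int_S\mathrm{Jac}(o)\,d\nu_X(o),\qquad \mathrm{Jac}(o)=\prod_{j\in J_s}g'(o_j). \tag{3}$$

If every coordinate of $o$ is accurate for $X$, then $b$ coordinates lie in the region and $|J'|$ of them lie in $W$. Thus $\mathrm{Jac}(o)=c^b(1+h)^{|J'|}$.

If every coordinate of $g(o)$ is accurate for $Y$, then again $b$ coordinates lie in the region, which covers the same ranks in $X$ and $Y$. None lies in $W$. Indeed, for $y\in W$ we have $r_Y(g(y))=r_X(y)-T\in[t_j-\alpha-T,\,t_j-\alpha-1]$ for some $j$, and these ranks are more than $\alpha$ from every target. Thus $\mathrm{Jac}(o)=c^b$.

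Let $A$ be the set of $o$ with at most $b/12$ coordinates inaccurate for $X$. Let $A'$ be the set of $o$ such that $g(o)$ has at most $b/12$ coordinates inaccurate for $Y$. All slopes lie in $[c,c(1+h)]$, so each inaccurate coordinate changes the values above by a factor of at most $1+h$. With $\gamma=c^b(1+h)^{b/12}$, we get
$$\mathrm{Jac}\le\gamma\ \text{ on }A',\qquad \mathrm{Jac}\ge(1+h)^{b/6}\gamma\ge e^{2\varepsilon_sT}\gamma\ \text{ on }A.$$
In particular, $A$ and $A'$ are disjoint. Put $p=\nu_X(A)$ and $p'=\nu_Y(g(A'))$. Group privacy between $g(X)$ and $Y$, together with (3), gives
$$p'\le e^{\varepsilon_sT}\kappa\gamma\,(1-p),\qquad 1-p'\ge\nu_Y(g(A))\ge e^{\varepsilon_sT}\kappa\gamma\,p.$$
Hence $pp'\le(1-p)(1-p')$, which says that $p+p'\le1$. This proves the lemma for $k=1$.

For $k\ge2$, recall that accurate estimates from rounds before $s$ lie outside the region. The two databases agree there and have equally many points inside. They therefore have the same accurate histories, and each earlier round assigns the same weights to its accurate outputs.

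Let $\rho$ be the law of the history obtained by conditioning each earlier round in turn on being accurate, discarding histories for which this has probability zero. Then $\rho$ has mass at most 1 and is the same for $X$ and $Y$. On either database, the true law of the history, restricted to accurate histories, is $\rho$ times a product of probabilities. It is thus at most $\rho$, and
$$(1-f(X))+(1-f(Y))\le\int(p+p')\,d\rho\le1.\qquad\square$$

**Theorem 1.** Let $R\ge4$, $4T\le D$, and
$$12\,\varepsilon T<k\left((m+1)^{1/k}-1\right)\ln(R/2).$$
Every $k$-round ordinal mechanism fails with probability at least $1/2$ on some database of gap ratio at most $R$.

*Proof.* Let $X$ be equally spaced and set $1+h=R/2$. In the shift, move $T$ nonadjacent points to the midpoints of $T$ different gaps, as (2) permits. Then $Y$ has gap ratio at most $R$. If $f<1/2$ on all such databases, Lemma 2 forces $b_s\ln(R/2)\le12\varepsilon_sT$ for every $s$. By (1) and the AM–GM inequality, $\sum_sb_s\ge k((m+1)^{1/k}-1)$. Summing over $s$ contradicts the hypothesis. $\square$

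The bound is $\Omega(m\log(R)/\varepsilon)$ for $k=1$. It is $\Omega(\log(m)\log(R)/\varepsilon)$ for every $k$, since $k((m+1)^{1/k}-1)\ge\ln(m+1)$. Because $\psi\le R(n+1)$, these match the bounds in Section 1.2 for basic composition and for evenly spaced recursion when $R\ge n$.

### 3.2 Random Data Improvement

The set $W$ contains at most $bT$ gaps. In a uniform sample, stretching them by $h\approx1/\sqrt{bT}$ is statistically hard to detect. This $h$ is still large enough for Lemma 2 when $T^3\ll b/\varepsilon^2$.

**Lemma 3.** Let $X$ be an i.i.d. uniform sample. In the shift, move $T$ uniformly chosen interior points of the left buffer to independent uniform positions in the right buffer. If $h^2\le1/2$ and $120T^2\le bD$, then
$$\mathbb E f(Y)\le e^{h^2bT+1/20}\sqrt{\mathbb E f(X)}.$$

*Proof.* Condition on the $x_i$ with $i\le i_-$ or $i\ge i_+$. The gaps of $X$ in the region are then distributed as i.i.d. standard exponentials, rescaled to fill the region. We can stretch and shift before rescaling. We compare the resulting unscaled gap vector of $Y$ with an i.i.d. standard exponential vector of the same length, through the second moment of their likelihood ratio. This moment is a product over independent parts.

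Each of the at most $bT$ stretched gaps is exponential with mean $1+h$. It contributes
$$\int_0^\infty(1+h)^{-2}e^{-2x/(1+h)+x}\,dx=\frac1{1-h^2}\le e^{2h^2}.$$

A buffer that began with $a$ gaps has length $\mathrm{Gamma}(a)$ and now has $a\mp T$ gaps. Given its length, its interior points are still i.i.d. uniform. The same description holds for $a\mp T$ standard exponentials, except that the length is $\mathrm{Gamma}(a\mp T)$. By (2), each buffer therefore contributes
$$\frac{\Gamma(a-T)\,\Gamma(a+T)}{\Gamma(a)^2}=\prod_{i=0}^{T-1}\frac{a+i}{a-T+i}\le e^{T^2/(a-T)}\le e^{1/20}.$$

The other gaps contribute 1. The second moment is thus at most $e^{2h^2bT+1/10}$. Cauchy–Schwarz and $f^2\le f$ finish the proof. $\square$

**Theorem 2.** Let $0<\beta\le1/3$ and $L=\min\{\ln(1/\beta),\,m^{1/k}\}$. Suppose
$$T\le\frac1{30}\min\left\{\left(\frac{m^{1/k}L}{\varepsilon^2}\right)^{1/3},\ D,\ \sqrt{m^{1/k}D}\right\}.$$
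On i.i.d. uniform data, every $k$-round ordinal mechanism fails with probability greater than $\beta$.

*Proof.* By (1), some block has $b\ge m^{1/k}/2$. Set $h=\sqrt{L/(20bT)}$, so that $h^2\le1/10$. The hypothesis gives $4T\le D$, $120T^2\le bD$, and
$$b\ln(1+h)\ge\frac{bh}2=\sqrt{\frac{bL}{80T}}\ge12\,\varepsilon T.$$
If $\mathbb Ef(X)\le\beta$, then Lemmas 2 and 3 yield the contradiction
$$1\le\beta+e^{(L+1)/20}\sqrt\beta\le\beta+e^{1/20}\beta^{9/20}<0.98.\qquad\square$$

For example, take $k=1$, $\varepsilon=1$, $n=m^2$ and evenly spaced quantiles. The expected number of misclassified points, $\mathbb E\sum_j|e_j|$, is $\Omega(m^{4/3})$. So no ordinal utility extends the $O(m\log n)$ estimate of [8] to uniformly sampled data.

### 3.3 Approximate Privacy

Group privacy is vacuous under $(\varepsilon,\delta)$-DP once $T\gg\log(1/\delta)/\varepsilon$. We avoid it by applying privacy at every intermediate amount of stretching. For one round, extend the region to $(0,1]$ by taking $i_-=0$ and $i_+=n+1$. This only lengthens the buffers, so (2) and Lemma 3 still hold.

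**Lemma 4.** Suppose a one-round ordinal mechanism is only $(\varepsilon,\delta)$-DP, and $\eta=\varepsilon+\delta\le1/8$. If $m\ln(1+h)>(72\eta T)^2$, then $\max\{f(X),f(Y)\}\ge1/4$.

*Proof sketch (see Appendix A.1 for full proof).* Moving one data point changes the typical number of estimates in $W$ by $O(\eta)$ standard deviations. Stretching tilts this number exponentially, so its variance integrates to at most $m$ along the stretch. This is too little for $T$ moves to change the number by $\Omega(m)$. $\square$

**Theorem 3.** Consider a mechanism as in Lemma 4.

1. If $R\ge4$, $4T\le D$ and $72\eta T<\sqrt{m\ln(R/2)}$, it fails with probability at least $1/4$ on some database of gap ratio at most $R$.
2. If $T\le\frac1{80}\min\{(m/\eta^4)^{1/5},\,D,\,\sqrt{mD}\}$, it fails with probability greater than $1/30$ on i.i.d. uniform data.

*Proof.* For the first claim, apply Lemma 4 to the construction in Theorem 1. For the second, take $h=(20mT)^{-1/2}$, so that $m\ln(1+h)\ge\sqrt{m/(80T)}>(72\eta T)^2$. Lemmas 3 and 4 give $1/4\le\mathbb Ef(X)+e^{1/10}\sqrt{\mathbb Ef(X)}$, which is false if $\mathbb Ef(X)\le1/30$. $\square$

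For $\delta\le\varepsilon$, the first claim matches independent estimates with advanced composition up to logarithmic factors.

### 3.4 Other Base Measures

One might try to remove the volume effect by sampling from a grid or a prior. In the worst case this does not help.

**Theorem 4.** Let $R>9$, $12T\le D$ and $8\varepsilon T<m\ln(R/9)$. Consider a one-round ordinal mechanism with any data-independent $\sigma$-finite measure $\mu$ on $[0,1]^m$ in place of Lebesgue measure. On some database of gap ratio at most $R$, it returns an inaccurate estimate with probability at least $1/2$.

*Proof sketch (see Appendix A.2 for full proof).* Privacy and accuracy force the total weight of accurate outputs to be nearly unchanged by rearranging the data near the targets. On average over their positions, however, wide gaps capture exponentially more of $\mu$ than narrow gaps. $\square$

## 4 TreeExp

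We now show that Theorem 2 is tight. The purpose of TreeExp is to locate the limit of ordinal mechanisms; it is not more accurate than the algorithm of [10].

### 4.1 The Mechanism

Let $m\ge2$, $1\le k\le\log_2(m+1)$, $1/m\le\varepsilon\le1$ and $0<\beta\le1/m$. For a sufficiently large absolute constant $C_1$, set
$$B=\lceil(m+1)^{1/k}\rceil,\quad \ell=\lceil\log_2B\rceil+1,\quad \Lambda=C_1\ln\frac1\beta,\quad w=\left\lceil75\left(\frac{k^2B\Lambda}{\varepsilon^2}\right)^{1/3}+8\Lambda\right\rceil.$$
Round $s$ estimates the indices divisible by $B^{k-s}$ but not by $B^{k-s+1}$. Every block then has size $b<B$.

Number the indices of a block $1,\dots,b$, and build a tree on them. For $0\le d<\ell$, the nodes at depth $d$ are the nonempty intersections of $[b]$ with dyadic intervals of length $2^{\ell-1-d}$. Such a node $v$ has $|v|\le2B2^{-d}$ elements. We attach independent integer random variables as follows.

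- Each node $v$ at depth $d$ gets $\zeta_v$ with $\mathbb P[\zeta_v=x]\propto e^{-\lambda_d|x|}$, where $\lambda_d=\frac{\varepsilon}{20k}\left(2^{-d/2}+\frac1\ell\right)$.
- Each index $j$ gets $\xi_j$ with the triangular law $K(x)=\max\{w-|x|,0\}/w^2$.

Put $z_j=\sum_{v\ni j}\zeta_v$, and let $\pi$ be the probability mass function of $(z_j+\xi_j)_{j\in J}$ modulo $n+1$. Fix $o_0=0$, $e_0=0$ and $o_{m+1}=1$. The weight of the block is
$$\pi\big((e_j-e_{j_-})_{j\in J}\big)\cdot\mathbf 1\big[(o_j)_{j\in J}\text{ is nondecreasing and lies in }[o_{j_-},o_{j_+}]\big].$$
The weight of a round is the product of the weights of its blocks. Histories that are not strictly increasing have probability zero, and for them we use a constant weight.

**Lemma 5.** TreeExp is a $k$-round ordinal mechanism with budgets $\varepsilon/k$.

*Proof.* Up to an additive constant, $e_j-e_{j_-}$ counts the data points in $[o_{j_-},o_j)$, so the weight is ordinal. Deleting or inserting a point affects at most one block, where it changes a suffix of these counts by one. A suffix is a disjoint union of nodes with at most one at each depth. Shifting the corresponding $\zeta_v$ shows that $\pi$ changes by a factor of at most $\exp(\sum_d\lambda_d)\le e^{\varepsilon/(4k)}$. Moving a point is a deletion followed by an insertion, so Lemma 1 applies. $\square$

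### 4.2 Sampling and Accuracy

Let $\tau_i$ be the length of gap $i$, with indices read modulo $n+1$, and let $p(\zeta)$ be the law of $(\zeta_v)_v$ defined above. Given the history, the blocks of a round are independent. Each can be sampled as follows, with $y=e_{j_-}$.

1. Draw $(\zeta,\xi)$ with probability proportional to $p(\zeta)\prod_{j\in J}K(\xi_j)\,\tau_{t_j+y+z_j+\xi_j}$.
2. Draw each $o_j$ uniformly from gap $t_j+y+z_j+\xi_j$.
3. Accept if the order constraint holds, and otherwise restart.

The uniform draws cancel the factors $\tau$. The first two steps, which we call a *proposal*, thus give $o$ a density proportional to $\pi((e_j-y)_j)$. The sampler is therefore exact.

**Theorem 5.** There is an absolute constant $C$ such that the following holds for the parameters above. Suppose $D\ge C(m+\log(1/\beta))\log^2(m)/\varepsilon$. On i.i.d. uniform data, with probability at least $1-\beta$, TreeExp satisfies
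$$\max_j|e_j|\le C\left[k^{5/3}\left(\frac{m^{1/k}\log(1/\beta)}{\varepsilon^2}\right)^{1/3}+\frac{k\log(m)\log(1/\beta)}{\varepsilon}\right].$$
With probability at least $1-\beta$ over the sorted data, it uses $O(mn)$ arithmetic operations in expectation.

*Proof sketch (see Appendix A.3 for full proof).* Summing out $\xi_j$ replaces the gap lengths by local averages, whose logarithms have random slopes of order $w^{-3/2}$. These slopes pull on the tree noise. Summing out a node never increases their exponential moments, so they accumulate up the tree no faster than independent variables. The pull on a node $v$ is then $O(\sqrt{|v|\Lambda/w^3})$. This is at most half of $\lambda_d$, so the noise keeps its exponential tails. $\square$

For fixed $k$, $\beta=1/m$ and $m^{-1/k}\log^5m\le\varepsilon\le1$, the first term dominates. Under the spacing assumption of Theorem 5, Theorems 2 and 5 then show that the optimal error of $k$-round ordinal mechanisms on uniform data is
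$$\Theta\left(\left(\frac{m^{1/k}\log m}{\varepsilon^2}\right)^{1/3}\right).$$

## 5 Accuracy Intuition

The following picture is not used in the proofs. Suppose each estimate is spread over $w$ gaps of a uniform sample. Their total length has relative fluctuation $w^{-1/2}$, so shifting all $m$ estimates by $w$ ranks changes the log-volume by about $\sqrt{m/w}$. Privacy lets the utility charge only about $\varepsilon w$ for this shift. The utility prevails only if $w\gtrsim(m/\varepsilon^2)^{1/3}$.

This also explains how the most accurate algorithms escape the bound. The recursion of [12] fixes each estimate before drawing those beneath it, and the algorithm of [10] draws its rank noise before looking at any gaps. In both, the volumes available to many estimates cannot combine to bias one shared choice.

## 6 Future Directions

We determined the optimal error of ordinal mechanisms on uniform data for every fixed number of rounds. Three questions remain open. Under approximate privacy, the one-round exponent on uniform data lies between $1/5$ and $1/3$. For general base measures, our bound is a worst-case bound, and a coarse grid might help on random data. Finally, Definition 2 requires each draw to be a final estimate, so our bounds do not cover mechanisms that draw many auxiliary points and discard most of them.

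## A Full Proofs

### A.1 Proof of Lemma 4

The output laws of an $(\varepsilon,\delta)$-DP algorithm on neighbors have total variation distance at most $1-e^{-\varepsilon}+\delta\le\eta$.

Let $X=X_0,\dots,X_T=g^{-1}(Y)$ be a path of neighbors, and put $\theta_0=\ln(1+h)$. For $0\le\theta\le\theta_0$, let $g_\theta$ be the stretch of the same set $W$ with $e^\theta$ in place of $1+h$. Let $N_{i,\theta}$ be the number of estimates in $g_\theta(W)$ when the mechanism runs on $g_\theta(X_i)$. The region is all of $(0,1]$, so the change of variables in (3) gives
$$\mathbb P[N_{i,\theta}=x]\propto e^{\theta x}\,\mathbb P[N_{i,0}=x].$$
Thus $N_{i,\theta}$ is stochastically increasing in $\theta$, and its variance is $\sigma_{i,\theta}^2=\frac d{d\theta}\mathbb EN_{i,\theta}$. Since $0\le N_{i,\theta}\le m$, Cauchy–Schwarz gives
$$\int_0^{\theta_0}\sigma_{i,\theta}\,d\theta\le\sqrt{\theta_0m}. \tag{4}$$

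Let $Q_{i,\theta}(u)=\min\{x:\mathbb P[N_{i,\theta}\le x]\ge u\}$, and define
$$M_i=\int_0^{\theta_0}\int_{1/4}^{3/4}Q_{i,\theta}(u)\,du\,d\theta.$$

Suppose $f(X)<1/4$ and $f(Y)<1/4$. As in Lemma 2, success on $X$ implies $N_{0,0}\ge m/4$, and success on $Y$ implies $N_{T,\theta_0}\le m/12$. By monotonicity in $\theta$, we have $Q_{0,\theta}(u)\ge m/4$ and $Q_{T,\theta}(u)\le m/12$ throughout the domain of integration. Hence $M_0-M_T\ge\theta_0m/12$.

On the other hand, $g_\theta(X_{i-1})$ and $g_\theta(X_i)$ are neighbors, so $Q_{i-1,\theta}(u)\le Q_{i,\theta}(u+\eta)$. Therefore
$$\int_{1/4}^{3/4}\big(Q_{i-1,\theta}-Q_{i,\theta}\big)\,du\le\eta\big(Q_{i,\theta}(7/8)-Q_{i,\theta}(1/4)\big)\le6\eta\,\sigma_{i,\theta}.$$
The last step uses Chebyshev's inequality, which places both quantiles within $3\sigma_{i,\theta}$ of the mean. Summing over $i$ and using (4) gives $\theta_0m/12\le6\eta T\sqrt{\theta_0m}$. So $\theta_0m\le(72\eta T)^2$, contrary to the hypothesis. $\square$

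### A.2 Proof of Theorem 4

Suppose that, on every database of gap ratio at most $R$, all estimates are accurate with probability greater than $1/2$. Rescale the domain to $[0,n+1]$ and put $\rho=3/R<1/3$. For $\sigma\in\{\rho,1\}$ and $u\in\prod_j[t_j-2T,t_j]$, define $X=X(\sigma,u)$ as follows.

- Set $x_i=i$ whenever $|i-t_j|\ge3T$ for all $j\in[m]$.
- Set $x_{t_j-\alpha+i}=u_j+i\sigma$ for $j\in[m]$ and $0\le i\le T$.
- Interpolate linearly in the index for the remaining points.

Obtain $X'$ by moving the $4T$ points $1,3,\dots,8T-1$ to the midpoints of the last $4T$ gaps. All gaps of $X$ and $X'$ have length in $[\rho,3]$, so both have gap ratio at most $R$.

Let $A$ and $A'$ be the sets of fully accurate outputs for $X$ and $X'$. They are disjoint, and
$$A'=\prod_j\,(t_j+4T-\alpha,\ t_j+4T+\alpha+1].$$
Neither $A'$ nor the order of its points relative to $X$ depends on $(\sigma,u)$. Hence $Z'=\int_{A'}\omega(X,o)\,d\mu$ is a constant, and it is positive by group privacy. Put $Z(\sigma,u)=\int_A\omega(X,o)\,d\mu$. Accuracy on $X$ and $X'$, together with group privacy, gives
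$$1\le\frac{Z(\sigma,u)}{Z'}=\frac{\nu_X(A)}{\nu_X(A')}\le e^{8\varepsilon T}\,\frac{\nu_{X'}(A)}{\nu_{X'}(A')}\le e^{8\varepsilon T}. \tag{5}$$

Now draw the $u_j$ independently and uniformly, from $[t_j-T,t_j]$ when $\sigma=\rho$ and from $[t_j-2T,t_j]$ when $\sigma=1$. For $0\le i<T$, a fixed point $y$ has rank $t_j-\alpha+i$ exactly when $u_j\in[y-(i+1)\sigma,\,y-i\sigma)$.

For $\sigma=\rho$, this event has probability at most $\rho/T$. If that probability is positive, then $t_j-T<y<t_j+(i+1)\rho$. In that case the interval for $\sigma=1$ lies in $[t_j-2T,\,t_j+\rho]$, so its probability is at least $(1-\rho)/(2T)\ge1/(3T)$.

For each fixed $o$, being accurate while tying with a data point has probability zero. Otherwise, the weight of an accurate $o$ is a function $\omega(r)$ of its rank vector. By Tonelli's theorem,
$$\mathbb EZ(\sigma,u)=\int\sum_{r\text{ accurate}}\omega(r)\prod_{j=1}^m\mathbb P[r_X(o_j)=r_j]\ d\mu(o).$$
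Comparing term by term gives $\mathbb EZ(1,u)\ge(3\rho)^{-m}\,\mathbb EZ(\rho,u)$. With (5), this yields $(R/9)^m\le e^{8\varepsilon T}$, a contradiction. $\square$

### A.3 Proof of Theorem 5

Write $\nabla\Phi(y)=\Phi(y)-\Phi(y-1)$. We begin by showing that summing out a noise variable cannot make slopes larger on average.

**Lemma 6.** Let $\Phi:\mathbb Z\to\mathbb R$ have period $P$. Let $\Psi(y)=\ln\mathbb E_\zeta\, e^{\Phi(y+\zeta)}$, where $\mathbb P[\zeta=x]\propto e^{-\lambda|x|}$. For every differentiable convex $\varphi$,
$$\sum_{y=1}^P\varphi(\nabla\Psi(y))\le\sum_{y=1}^P\varphi(\nabla\Phi(y)).$$

*Proof.* The variable $\zeta$ is the difference of two independent geometric variables with ratio $q=e^{-\lambda}$. We may average over these in turn, and the two steps are reflections of each other. It thus suffices to treat
$$e^{\Psi(y)}=(1-q)\sum_{i\ge0}q^ie^{\Phi(y-i)}=(1-q)e^{\Phi(y)}+qe^{\Psi(y-1)}. \tag{6}$$
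Put $s_y=\nabla\Psi(y)$. By (6), $\Phi(y)-\Psi(y)=\chi(s_y)$ for the increasing function $\chi(s)=\ln\frac{1-qe^{-s}}{1-q}$. So $\nabla\Phi(y)=s_y+\chi(s_y)-\chi(s_{y-1})$, and convexity gives
$$\varphi(\nabla\Phi(y))\ge\varphi(s_y)+\varphi'(s_y)\big(\chi(s_y)-\chi(s_{y-1})\big).$$
Both $\varphi'$ and $\chi$ are nondecreasing. By the rearrangement inequality, the last term has a nonnegative sum over a period. $\square$

*Proof of Theorem 5.* **Parameters.** Let $\lambda_*=\varepsilon/(20k\ell)$, a lower bound on every $\lambda_d$, and note that $k\ell=O(\log m)$. Set
$$z_*=4(\Lambda+2\ell)/\lambda_*,\qquad\alpha_0=w+z_*.$$
Then $k\alpha_0$ has the order claimed in the theorem. Let $P$ be the least even integer with
$$P\ge8k\alpha_0\qquad\text{and}\qquad B\,6^\ell e^{-\lambda_*P/32}\le\frac{e^{-2\Lambda}}{2^{B+1}B!}. \tag{7}$$
Then $P=O((m+\Lambda)\log^2(m)/\varepsilon)$, with a constant independent of $C_1$. Since $\varepsilon\ge1/m$ and $\beta\le1/m$, we can choose $C_1$ so that
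$$6m\ell Pe^{-\Lambda}\le\beta. \tag{8}$$
We then choose $C$ so that $P\le D$.

The gaps of a uniform sample are proportional to i.i.d. standard exponentials $E_0,\dots,E_n$. Fix a block. In a proposal with offset $y$, the vector $\zeta$ has weight
$$p(\zeta)\prod_{j\in J}\sum_xK(x)\,E_{t_j+y+z_j+x}. \tag{9}$$
We first study a periodic version of (9) and then compare the two.

**A periodic model.** For $j\in J$, let $E^j$ be the $P$-periodic sequence with $E^j_y=E_{t_j+y}$ for $-P/2\le y<P/2$. These sequences are independent because $P\le D$. Put $F_j(y)=\sum_xK(x)E^j_{y+x}$. The *periodic model* gives $\zeta$ the weight $p(\zeta)\prod_jF_j(y+z_j)$.

Call $j$ *regular* if $F_j\ge1/2$ everywhere. Since $\sum_xK(x)^2\le1/w$, we have $\mathbb Ee^{-\theta F_j(y)}\le e^{-\theta+\theta^2/(2w)}$ for $\theta\ge0$. Taking $\theta=w/2$ gives $\mathbb P[F_j(y)<1/2]\le e^{-w/8}\le e^{-\Lambda}$. So $j$ is irregular with probability at most $Pe^{-\Lambda}\le1/2$.

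Let $\mathbb E'$ denote expectation conditioned on all $j\in J$ being regular. Under this conditioning, the $E^j$ remain independent and stationary.

**Slopes at the leaves.** We have $\nabla F_j(y)=V/w^2$, where $V$ is a sum of $w$ standard exponentials minus a sum of $w$ others. Thus $\mathbb E\cosh(sV)=(1-s^2)^{-w}$ for $|s|<1$.

Let $G=\nabla\ln F_j(y)$. Regularity gives $|G|\le2|V|/w^2$, and stationarity gives $\mathbb E'G=0$. Take $|\theta|\le w^2/4$ and $s=2\theta/w^2$. We use $e^x\le1+x+2(\cosh x-1)$, and the fact that the conditioning at most doubles the expectation of a nonnegative function of $E^j$:
$$\mathbb E'e^{\theta G}\le1+4\big((1-s^2)^{-w}-1\big)\le(1-s^2)^{-4w}\le e^{32\theta^2/w^3}.$$

**Slopes at all nodes.** For a leaf $v=\{j\}$, set $\Phi_v=\ln F_j$. For every node, let $\Psi_v(y)=\ln\mathbb E_{\zeta_v}e^{\Phi_v(y+\zeta_v)}$, with $\zeta_v$ distributed as under $p$. For an internal node, let $\Phi_v$ be the sum of $\Psi_{v'}$ over its children $v'$.

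All these functions are periodic and stationary. Lemma 6 with $\varphi(x)=e^{\theta x}$ therefore gives $\mathbb E'e^{\theta\nabla\Psi_v(y)}\le\mathbb E'e^{\theta\nabla\Phi_v(y)}$. Different children are independent, so by induction
$$\mathbb E'e^{\theta\nabla\Phi_v(y)}\le e^{32|v|\theta^2/w^3}\qquad\text{for }|\theta|\le w^2/4.$$
Take $\theta=\pm\sqrt{\Lambda w^3/(32|v|)}$, which is allowed since $w\ge8\Lambda$. For $v$ at depth $d$, except with conditional probability $2e^{-\Lambda}$,
$$|\nabla\Phi_v(y)|\le\sqrt{\frac{128|v|\Lambda}{w^3}}\le16\cdot2^{-d/2}\sqrt{\frac{B\Lambda}{w^3}}\le\frac{\lambda_d}2. \tag{10}$$
A union bound over at most $b\ell$ nodes and $P$ residues makes (10) hold for all $v$ and $y$.

**Tails in the periodic model.** Fix data for which (10) holds everywhere. Given the noise at the ancestors of $v$, the probability that $\zeta_v=x$ is proportional to $e^{-\lambda_d|x|+\Phi_v(y'+x)}$, where $y'$ is $y$ plus the ancestors' noise. The conditional expectation of $e^{\lambda_d|\zeta_v|/4}$ is thus at most
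$$\frac{\sum_xe^{-\lambda_d|x|/4}}{\sum_xe^{-3\lambda_d|x|/2}}=\frac{\tanh(3\lambda_d/4)}{\tanh(\lambda_d/8)}\le6.$$
Multiplying along the path to $j$ gives, for every offset $y$,
$$\mathbb P[|z_j|>x]\le6^\ell e^{-\lambda_*x/4}. \tag{11}$$
In particular, $\max_j|z_j|\le z_*$ except with probability $be^{-\Lambda}$. The same calculation with $\Phi_v=0$ shows that (11) also holds under $p$.

**Comparison with the true weights.** Fix $|y|\le P/8$. Call $\zeta$ *near* if $\max_j|z_j|\le P/8$, and *far* otherwise. Since $w\le P/8$, the periodic weight equals (9) for near $\zeta$. By (7) and (11), $p(\text{far})\le e^{-2\Lambda}/(2^{B+1}B!)$. Regularity therefore gives the near vectors total weight at least $2^{-B-1}$.

A product of $b$ of the $E_i$, with repetitions allowed, has expectation at most $b!$. By Markov's inequality, except with probability $e^{-\Lambda}$ over the data, the far vectors have total weight (9) at most $e^{-\Lambda}2^{-B-1}$. We take a union bound over the at most $P$ offsets $y$.

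Call the data *good* if regularity, (10), and this bound on far weight hold in every block. The block sizes sum to $m$, so the data is good except with probability $4m\ell Pe^{-\Lambda}$.

For good data and $|y|\le P/8$, a proposal is far with probability at most $e^{-\Lambda}$. Conditioned on being near, it agrees with the periodic model conditioned on being near. That conditioning only increases the probability that $\max_j|z_j|\le z_*$. Hence
$$\mathbb P\Big[\max_j|z_j+\xi_j|\le\alpha_0\Big]\ge1-(b+1)e^{-\Lambda}. \tag{12}$$

**Combining the rounds.** Fix good data, and suppose all errors before round $s$ are at most $(s-1)\alpha_0$. Then $|y|\le P/8$ in every block. A proposal in the event of (12) has errors at most $s\alpha_0\le D/8$, so it satisfies the order constraint and is accepted. Thus (12) also holds for the accepted sample. By induction, all errors are at most $k\alpha_0$ except with probability $2me^{-\Lambda}$. Together with (8), this proves the accuracy claim.

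**Time analysis.** To draw from (9), compute the analogues of $e^{\Phi_v}$ and $e^{\Psi_v}$ for the true weights. These have period $n+1$. Running sums give the leaf values in $O(n)$ operations, and the recurrence (6) sums out a node in $O(n)$ operations. Then sample the $\zeta_v$ modulo $n+1$ from the root down, followed by the $\xi_j$, at cost $O(n)$ each.

A block has at most $2b+\ell$ nodes, and all but one block per round has $b=B-1$. There are therefore $O(m)$ nodes in total. On good data, (12) shows that each proposal is accepted with probability at least $1/2$. The expected cost is $O(mn)$. $\square$
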